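# THE WORST-CASE DUALITY GAP IN SYMMETRIC AND SELF DUALITY FOR A CLASS OF CONVEX-CONCAVE VARIATIONAL PROBLEMS WITH SUPPORT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Wolfe type pair of symmetric dual variational problems with support functions, convex state constraints and fixed end values is studied in weak form. Neither problem is assumed to have a solution. The kernel is twice continuously differentiable, convex-concave, and strongly so in the states; it may be arbitrarily degenerate in the velocities. Its time derivative is assumed to be dominated by the strong convexity, as holds for autonomous kernels. The interiors of the constraint sets are assumed to be accessible from the end values, as holds for interior end values. It is proved that the supremum of the duality gap over all linear perturbations of the kernel is the sum of two explicit finite dimensional quantities, one for each end point. This yields a necessary and sufficient condition for the gap to vanish under all such perturbations. A second exact formula gives the supremum of the value of a self dual problem, which need not be zero. The gap bounds from below the gaps of the classical Wolfe, Mond-Weir and mixed type pairs with fixed weights. An example shows that the assumption on time dependence cannot be dropped.

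**Keywords:** Symmetric duality, self duality, duality gap, minimax theorem, variational problems, support functions.

**MSC:** 49N15, 49J35, 90C46, 90C29.

## 1. INTRODUCTION

Symmetric duality began with the quadratic programs of Dorn [6] and was given its nonlinear form by Dantzig, Eisenberg and Cottle [5]. Mond and Cottle [12] obtained self dual programs from skew symmetric kernels. Duality of this kind is closely tied to the minimax theorem; see Stoer [19]. In finite dimensions a strongly convex-concave kernel has a saddle point, so there is no duality gap.

Mond and Hanson [13] carried the construction over to variational problems. A Mond-Weir type pair is due to Bector, Chandra and Husain [3], and a mixed type pair to Husain and Jabeen [9]. Husain and Mattoo [10] treated the mixed pair with several objectives and support functions, as a dynamic counterpart of the static theory. The strong duality theorems in this line start from a smooth optimal solution. They do not decide from the data whether the two optimal values agree. In fact the values can differ for a self dual quadratic problem with constant coefficients (Example 1).

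The closest work outside this line concerns convex problems of Bolza. Rockafellar and Wolenski [18] proved duality between continuous arcs under growth conditions that exclude jumps. Rockafellar [17] and Pennanen and Perkkiö [14] dualized over arcs of bounded variation. From [17] we take the idea of pricing a jump by the support function of a set of momenta. Our use of mollifiers goes back to Friedrichs [7]. End conditions are also known to matter for the Lavrentiev gap in autonomous minimization [1, 4], and the advantage of moving first is familiar from games of timing [11].

The purpose of this paper is to determine how large the gap can be when both problems are posed over continuous arcs. The answer depends only on the two end points. Near an end point, each of the two variables may leave its prescribed value almost instantly, and the price of doing so depends on whether the other has already moved. Let $\delta_a$ and $\delta_b$ be the suprema, at the two ends, of the total extra price of moving second. Theorem 4 states that

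$$\sup_{\text{linear perturbations}}(\text{duality gap})=\delta_a+\delta_b .$$

It assumes strong convexity-concavity in the states (H₁), a bound on the time derivative of the kernel (H₂), and accessibility of the interiors of the constraint sets (H₃). No Legendre or coercivity condition in the velocities is needed. Theorem 5 is the corresponding formula for self duality. We know of no earlier formula of this kind, and of no earlier necessary and sufficient condition for a zero gap in these problems.

The formulas are exact for the weak form of the Wolfe pair, whose values are the upper and lower minimax values. For the pairs of [10], with a fixed weight vector, they give lower bounds. Hypothesis (H₃) is automatic for positive end values or in the absence of sign constraints. It is a real restriction when zero end values are combined with sign constraints. Natural boundary values are not covered by the formulas.

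## 2. NOTATIONS AND PRELIMINARIES

Let $I=[a,b]$. The letter $e$ ranges over $\{a,b\}$, and $\nu_a=1$, $\nu_b=-1$. An *arc* is a continuous, piecewise $C^1$ function. The letter $c$ denotes positive constants that may change from line to line.

**Definition 1. (Support function):** For a nonempty set $M$, possibly unbounded, put $s(h|M)=\sup\{\mu^Th:\mu\in M\}$.

Let $X\subset R^n$ and $Y\subset R^m$ be closed convex sets with nonempty interiors, for instance orthants or whole spaces. Fix $\alpha_e\in X$ and $\beta_e\in Y$. Let $\mathcal X$ be the set of arcs $x:I\to X$ with $x(e)=\alpha_e$, and $\mathcal Y$ the set of arcs $y:I\to Y$ with $y(e)=\beta_e$.

Let $C\subset R^n$ and $K\subset R^m$ be nonempty compact convex sets. Let $f(t,x,p,y,q)$ be of class $C^2$ on $I\times R^{2n}\times R^{2m}$, where $p,q$ stand for the velocities. For arbitrary arcs put

$$J(x,y)=\int_I\{f(t,x,\dot x,y,\dot y)+s(x|C)-s(y|K)\}\,dt,$$

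$$U(x)=\sup_{y\in\mathcal Y}J(x,y),\qquad W(y)=\inf_{x\in\mathcal X}J(x,y),\qquad V^+=\inf_{\mathcal X}U,\qquad V^-=\sup_{\mathcal Y}W .$$

We write $J_{I'}$ for the integral over a subinterval $I'$. Except where stated otherwise, we assume that there are $\gamma>0$ and matrices $A,B$, which may be zero, such that:

**(H₁):** $f-\frac\gamma2(|x|^2+|Ap|^2)$ is convex in $(x,p)$, and $f+\frac\gamma2(|y|^2+|Bq|^2)$ is concave in $(y,q)$.

**(H₂):** $|f_t|\le c(1+|x|^2+|Ap|^2+|y|^2+|Bq|^2)$.

Put $\|x\|^2=\int(|x|^2+|A\dot x|^2)dt$ and $\|y\|^2=\int(|y|^2+|B\dot y|^2)dt$, over the interval under consideration and with derivatives taken piecewise. The *mirror image* of a statement is obtained by exchanging the roles of $x$ and $y$ and replacing $f$ by $-f$.

**Definition 2. (Jump prices):** Let $T_Y(y)=\bigcup_{\kappa>0}\kappa(Y-y)$, and define $T_X(x)$ likewise. For $x\in X$ and $y\in Y$ put

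$$M_e(y)=\{\nu_ef_p(e,0,p,y,q):\ p\in R^n,\ \nu_eq\in T_Y(y)\},$$

$$N_e(x)=\{-\nu_ef_q(e,x,p,0,q):\ q\in R^m,\ \nu_ep\in T_X(x)\},$$

$$j_e(\xi,y)=s(\xi-\alpha_e|M_e(y)),\qquad k_e(\eta,x)=s(\eta-\beta_e|N_e(x)).$$

Thus $j_e(\xi,y)$ is the price of a jump between $\alpha_e$ and $\xi$ while the other variable is at $y$.

**Definition 3. (End point defect):** The accessible sets are

$$X_e=\{\xi\in\operatorname{int}X:\ j_e(\xi,\beta_e)<\infty\},\qquad Y_e=\{\eta\in\operatorname{int}Y:\ k_e(\eta,\alpha_e)<\infty\}.$$

On $X_e\times Y_e$ put

$$\Delta_e(\xi,\eta)=[j_e(\xi,\eta)-j_e(\xi,\beta_e)]+[k_e(\eta,\xi)-k_e(\eta,\alpha_e)],\qquad \delta_e=\sup_{X_e\times Y_e}\Delta_e .$$

The value $+\infty$ is allowed. The following hypothesis is used only where it is named.

**(H₃):** $X_a,X_b,Y_a,Y_b$ are nonempty.

It holds if the end values are interior, since then $\alpha_e\in X_e$ and $\beta_e\in Y_e$. It holds for arbitrary end values if $M_e(\beta_e)$ and $N_e(\alpha_e)$ are bounded.

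**Definition 4. (Almost convex set):** A set $S$ is almost convex if $\operatorname{cl}S$ is convex and $\operatorname{ri}\operatorname{cl}S\subset S$.

We use three known results.

**(R₁)** [2, Chapter 6]. Let $\Phi(x,y)$ be real valued, convex in $x$ on a convex set, and concave and continuous in $y$ on a closed convex subset of a Hilbert space. If some $\Phi(x,\cdot)$ has bounded upper level sets, then $\inf_x\sup_y\Phi=\sup_y\inf_x\Phi$.

**(R₂)** [15, Theorem 31.1]. Let $\Theta$ be a proper convex function on $R^k$, and let $M\ne\emptyset$ have convex closure. If $s(\cdot|M)$ is finite at an interior point of $\operatorname{dom}\Theta$, then

$$\inf_h\{\Theta(h)+s(h|M)\}=\max_{\mu\in\operatorname{cl}M}\inf_h\{\Theta(h)+\mu^Th\}.$$

**(R₃)** [16]. Let $\phi(t,w)$ be finite and convex in $w\in R^k$, and integrable in $t$ for each $w$. Then $\int_I\phi(t,w(t))dt$ is finite and continuous on $L^\infty$. Its conjugate is the integral of the conjugate $\phi^*$ on $L^1$, and is $+\infty$ on the rest of $(L^\infty)^*$.

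**Lemma 1.** Let $\phi(u,w)$ be a $C^1$ function on a product of Euclidean spaces, convex in $u$ and concave in $w$.

(i) For a nonempty convex set $\Omega$, let

$$\Gamma=\{(w,\phi_u(u,w)):w\in\Omega,\ u\text{ arbitrary}\},\qquad D=\{(w,\mu):w\in\Omega,\ \sup_u[\mu^Tu-\phi(u,w)]<\infty\}.$$

Then $D$ is convex and $\operatorname{ri}D\subset\Gamma\subset D$. Every linear image of $\Gamma$ is almost convex.

(ii) Every pair $(\phi_u(u_1,w_1),\phi_w(u_2,w_2))$ is a limit of gradients of $\phi$. If $\phi(u,w)=-\phi(w,u)$, then every $\phi_u(u_1,w_1)$ is a limit of vectors $\phi_u(u,u)$.

**Proof:** (i) The supremum defining $D$ is convex in $(w,\mu)$. The range of $\phi_u(\cdot,w)$ lies between the fibre $D_w$ and its relative interior [15, Theorems 23.4, 23.5]. Relative interiors can be taken fibre by fibre and commute with linear maps [15, Theorems 6.8, 6.6].

(ii) Call the pair $(\mu,\pi)$ and put $\psi=\phi-\mu^Tu-\pi^Tw$. Then $\psi(\cdot,w_1)$ is bounded below and $\psi(u_2,\cdot)$ is bounded above. The unique saddle point $(u_\epsilon,w_\epsilon)$ of $\psi+\epsilon|u|^2-\epsilon|w|^2$ satisfies

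$$\psi(u_\epsilon,w_1)+\epsilon|u_\epsilon|^2-\epsilon|w_1|^2\le\psi(u_2,w_\epsilon)+\epsilon|u_2|^2-\epsilon|w_\epsilon|^2 .$$

So $\epsilon(|u_\epsilon|^2+|w_\epsilon|^2)$ stays bounded as $\epsilon\to0$, and $\nabla\psi(u_\epsilon,w_\epsilon)=2\epsilon(-u_\epsilon,w_\epsilon)\to0$. In the skew symmetric case take $(u_2,w_2)=(w_1,u_1)$. Then $\psi$ is skew symmetric, and uniqueness gives $u_\epsilon=w_\epsilon$. ∎

**Lemma 2.** The quantity $r(h;y,q)=\sup_pf_p(t,x,p,y,q)^Th$ does not depend on $(t,x)$, and neither does the closure of the range of $f_p(t,x,\cdot,y,q)$. For fixed $h$, either $r\equiv+\infty$, or $Ah=0$ and $r$ is finite and continuous in $(y,q)$. Moreover,

$$f(t,x,p+h,y,q)\le f(t,x,p,y,q)+r(h;y,q).$$

**Proof:** The limit of $f(t,x,p+\kappa h,y,q)/\kappa$ as $\kappa\to\infty$ is independent of $(x,p)$ [15, Theorem 8.5]. It equals $r$, because $f_p^Th$ increases to it along each line in the direction $h$. If $Ah\ne0$, it is $+\infty$ by (H₁). If $Ah=0$, it is independent of $t$ by (H₂). The closure of the range is convex by Lemma 1, and $r$ is its support function.

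As a limit of concave functions of $(y,q)$, $r$ is concave, and it never equals $-\infty$. If it is $+\infty$ at one point, it is therefore $+\infty$ everywhere. Otherwise it is finite, and hence continuous. The inequality follows from the mean value theorem. ∎

**Lemma 3.** On $I'=[t_1,t_2]\subset I$, let $y$ be any $C^2$ function and $\bar p$ any $C^1$ function. Put $\mu=f_p(t,0,\bar p,y,\dot y)$. Then, for every arc $x$,

$$J_{I'}(x,y)\ge[\mu^Tx]_{t_1}^{t_2}+\tfrac\gamma4\|x\|^2-c(t_2-t_1),\tag{1}$$

where $c$ depends only on the data and on bounds for $y$ in $C^2$ and $\bar p$ in $C^1$. Likewise, if $x$ is $C^2$, $\bar q$ is $C^1$ and $\pi=f_q(t,x,\dot x,0,\bar q)$, then for every arc $y$,

$$J_{I'}(x,y)\le[\pi^Ty]_{t_1}^{t_2}-\tfrac\gamma4\|y\|^2+c(t_2-t_1).\tag{2}$$

**Proof:** Apply the gradient inequality of (H₁) at $(x,p)=(0,\bar p)$, and use Young's inequality. The integrand of $J$ is then at least $\mu^T\dot x+\dot\mu^Tx+\frac\gamma4(|x|^2+|A\dot x|^2)-c$. Integration gives (1), and (2) is its mirror image. ∎

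Taking affine arcs in Lemma 3 shows that $-\infty<V^-\le V^+<\infty$.

**Lemma 4.** (i) For arcs $x:I\to X$ and $y:I\to Y$ with arbitrary end values,

$$W(y)\le J(x,y)+\sum_ej_e(x(e),y(e)),\qquad U(x)\ge J(x,y)-\sum_ek_e(y(e),x(e)).\tag{3}$$

(ii) Let $x$ be $C^1$ on $I'$. Let $y:I'\to Y$ be an arc on each side of an interior point $t_0$, with jump $h=y(t_0+)-y(t_0-)$. Let $\Pi$ be the range of $f_q(t_0,x(t_0),\dot x(t_0),0,\cdot)$. If $s(-h|\Pi)<\infty$, there are arcs $y_\epsilon:I'\to Y$, with the end values of $y$, such that

$$\|y_\epsilon\|\to\|y\|,\qquad\liminf J_{I'}(x,y_\epsilon)\ge J_{I'}(x,y)-s(-h|\Pi).$$

**Proof:** (i) We may assume that the prices $j_e$ are finite. On $[a,a+\epsilon]$ replace $x$ by $\alpha_a+\frac{t-a}\epsilon(x(t)-\alpha_a)$. This lies in $X$ and has derivative $h/\epsilon+O(1)$, where $h=x(a)-\alpha_a$. By Lemma 2, the integral over this interval is at most

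$$O(\epsilon)+\frac1\epsilon\int_a^{a+\epsilon}r(h;y,\dot y)\,dt\longrightarrow r(h;y(a),\dot y(a)).$$

The limit is at most $j_a(x(a),y(a))$, since $\dot y(a)\in\operatorname{cl}T_Y(y(a))$ and $r$ is continuous. The same change at $b$ produces an arc in $\mathcal X$ and proves the first inequality. The second is its mirror image.

(ii) Make the corresponding change of $y$ on $[t_0,t_0+\epsilon]$, starting from $y(t_0-)$, and use the mirror image of Lemma 2. The norms converge because $Bh=0$. ∎

## 3. STATEMENT OF THE PROBLEMS

We consider the following Wolfe type pair in weak form.

**(SP):** Minimize $\ \kappa+\int_I\{f-y^Tf_y-q^Tf_q+s(x|C)\}\,dt$

Subject to:

$$x\in\mathcal X,\qquad z(t)\in K,\qquad\int_I\{(f_y-z)^Tv+f_q^T\dot v\}\,dt\le\kappa\quad\text{for all }v\in\mathcal Y,$$

where $f$ and its derivatives are evaluated at $(t,x,\dot x,y,q)$.

**(SD):** Maximize $\ \kappa+\int_I\{f-x^Tf_x-p^Tf_p-s(y|K)\}\,dt$

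Subject to:

$$y\in\mathcal Y,\qquad\omega(t)\in C,\qquad\int_I\{(f_x+\omega)^Tu+f_p^T\dot u\}\,dt\ge\kappa\quad\text{for all }u\in\mathcal X,$$

where $f$ and its derivatives are evaluated at $(t,x,p,y,\dot y)$.

In both problems $\kappa$ is a real variable. The auxiliary functions, $(y,q,z)$ in (SP) and $(x,p,\omega)$ in (SD), are measurable. The objective integrand and the displayed derivatives of $f$ are required to be integrable.

Suppose that $X,Y$ are orthants and the end values are zero, as in [10]. Take $\kappa=0$ and $q=\dot y$, with $x,y$ smooth and $y(a)=y(b)=0$. Integration by parts turns (SP) into the usual Wolfe problem, with the constraint $f_y-z-\frac d{dt}f_q\le0$. That narrower problem can be infeasible for trivial reasons. For $f=\frac12(x^2-y^2)+y$ and $K=\{0\}$, it requires both $y\ge1$ and $y(a)=0$. The weak form avoids this.

For the multiobjective problems of [10], fix the weight $\lambda$ and put

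$$f=\sum_i\lambda_i(f^i+g^i),\qquad C=\sum_i\lambda_i(C_i^1\times C_i^2),\qquad K=\sum_i\lambda_i(K_i^1\times K_i^2).$$

A smooth feasible point of the mixed primal problem gives a feasible point of (SP), with $z=\sum_i\lambda_iz_i$. Constraint (5) of [10] says that the objective of (SP) there does not exceed the weighted mixed objective. The mirror statement holds for the dual, in which $s(\cdot|K)$ is taken with a minus sign. Hence the weighted gap of the mixed pair, and of its Wolfe and Mond-Weir special cases, is at least the gap between (SP) and (SD).

## 4. SYMMETRIC DUALITY

We first identify the values of the two problems.

**Theorem 1. (Weak Duality):** Under (H₁) and (H₂),

$$\inf(\mathrm{SP})=V^+\ge V^-=\sup(\mathrm{SD}).$$

**Proof:** By symmetry it suffices to treat (SP). Put

$$F(t,x,p,\zeta,\pi)=\sup_{y,q}\{f(t,x,p,y,q)-\zeta^Ty-\pi^Tq\}.$$

For $x\in\mathcal X$, $\zeta,\pi\in L^1$ and measurable $z(t)\in K$, put

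$$E(x,\zeta,\pi,z)=\int_I\{F(t,x,\dot x,\zeta,\pi)+s(x|C)\}dt+\sup_{v\in\mathcal Y}\int_I\{(\zeta-z)^Tv+\pi^T\dot v\}dt .$$

Then $E$ is convex and $E\ge U(x)$. With the least admissible $\kappa$, the objective of (SP) is $E(x,f_y,f_q,z)$. Hence $\inf(\mathrm{SP})\ge V^+$.

Let $U(x)<\infty$. Apply Fenchel's duality theorem in $L^\infty$ to the integrals of $-f(t,x,\dot x,\cdot,\cdot)$ and $s(\cdot|K)$ and the indicator of $\{(v,\dot v):v\in\mathcal Y\}$. By (R₃), there are $\zeta,\pi,z$ with $E(x,\zeta,\pi,z)=U(x)$. It remains to perturb this point so that $(\zeta,\pi)$ is a gradient.

Let $x^0\in\mathcal X$ be affine, let $z^0\in K$, and let $(q_i)$ be dense in $R^m$. Put $\pi_i=f_q(t,x^0,\dot x^0,0,q_i)$. By (H₁),

$$F(t,x^0,\dot x^0,\zeta',\pi_i)\le c_i(1+|\zeta'|^2)\quad\text{for all }\zeta' .$$

Together with Lemmas 1 and 2, this shows that the domain of $F(t,x^0,\dot x^0,\cdot,\cdot)$ has closure $R^m\times\operatorname{cl}\{\pi_i(t):i\ge1\}$. Choose $\tau_i>0$ with sum 1, such that $\sum\tau_ic_i<\infty$ and $\pi^0=\sum\tau_i\pi_i$ converges in $C^1$. Put $\zeta^0=\dot\pi^0+z^0$. Then $E(x^0,\zeta^0,\pi^0,z^0)<\infty$. Since every $\tau_i$ is positive, $(\zeta^0,\pi^0)(t)$ lies in the relative interior of that domain. So $(x^0,\dot x^0,\zeta^0,\pi^0)(t)\in\operatorname{ri}\operatorname{dom}F(t,\cdot)$.

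Combine $(x,\zeta,\pi,z)$ and $(x^0,\zeta^0,\pi^0,z^0)$ with weights $1-\theta$ and $\theta$. The result lies in this relative interior for almost every $t$. By Lemma 1(i) and measurable selection, its $(\zeta,\pi)$ component equals $(f_y,f_q)$ at some measurable $(y,q)$. This is a feasible point of (SP) with objective at most $U(x)+c\theta$. Let $\theta\to0$. ∎

The next theorem is the main step. It shows that (SD) is the exact dual of the problem in which the end conditions on $x$ are replaced by support function penalties.

**Theorem 2. (Strong Duality):** Assume (H₁) and (H₂), and let $X_a,X_b$ be nonempty. Then

$$V^-=\inf\Big\{U(x)+\sum_ej_e(x(e),\beta_e):\ x:I\to X\text{ an arc},\ x(e)\in X_e\Big\}.\tag{4}$$

**Proof:** The first inequality in (3) shows that $V^-$ is at most the right side. We prove the converse in four steps.

*Step 1. Reduction to linear penalties.* Let $M=M_a(\beta_a)\times M_b(\beta_b)$, which is almost convex by Lemma 1. Let $\alpha=(\alpha_a,\alpha_b)$. For $\xi\in X\times X$, let $\Theta(\xi)$ be the infimum of $U$ over arcs in $X$ with end values $\xi$. The function $\Theta$ is convex, and $\Theta<\infty$ by (2). Put

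$$g(\mu)=\inf_{\xi\in X\times X}\{\Theta(\xi)+\mu^T(\xi-\alpha)\}.$$

Take $\mu=(\mu_a,\mu_b)\in M$, say $\mu_e=\nu_ef_p(e,0,p_e,\beta_e,q_e)$, where $\beta_e+\kappa_0\nu_eq_e\in Y$ for some $\kappa_0>0$. Using a partition of unity, choose a smooth function $y^*$ on $R$ such that:

- $y^*(I)\subset Y$;
- $y^*(t)=\beta_e+(t-e)q_e$ near each $e$;
- $y^*$ equals a fixed interior point of $Y$ on the middle half of $I$.

Let $\bar p$ be affine with $\bar p(e)=p_e$. All uses of (1) below are with this $\bar p$. Applying (1) to $y^*$ shows that $g(\mu)>-\infty$. In particular, $\Theta$ is finite on $X\times X$.

By convexity, the infimum of $\Theta+s(\cdot-\alpha|M)$ over $X\times X$ equals its infimum over the nonempty set $X_a\times X_b$. By (R₂), the right side of (4) is therefore $\max_{\operatorname{cl}M}g$. This equals $\sup_Mg$, because $g$ is concave and finite on $M\supset\operatorname{ri}\operatorname{cl}M$. So it suffices to prove

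$$g(\mu)\le V^-\tag{5}$$

for the $\mu$ chosen above. From now on, constants $c$ do not depend on the small parameters $\epsilon$ and $\theta$.

*Step 2. Moving a mollifier from $y$ to $x$.* Put $e'=e+2\epsilon\nu_e$ and $I'=[a',b']$. Let $\rho\le1/\epsilon$ be an even smooth probability density supported in $[-\epsilon,\epsilon]$. In the Hilbert space $\{y\in L^2(I'):By\in H^1\}$ with norm $\|y\|$, let $\mathcal Z$ be the closed convex set of functions with values in $Y$. Extend each $y\in\mathcal Z$ by $y^*$ outside $I'$.

Within distance $\epsilon$ of an end of $I$ we have $\rho*y=y^*$, because $y^*$ is affine there and $\rho$ is even. Elsewhere on $I$, $\rho*y$ is an average of points of $Y$. Thus $\rho*y\in\mathcal Y$.

The function $\Phi(x,y)=J(x,\rho*y)-\epsilon\|y\|^2$ on $\mathcal X\times\mathcal Z$ satisfies the hypotheses of (R₁), and $\sup_y\inf_x\Phi\le V^-$. Hence there is $x\in\mathcal X$, depending on $\epsilon$, with

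$$J(x,\rho*y)\le V^-+\epsilon+\epsilon\|y\|^2\qquad(y\in\mathcal Z).\tag{6}$$

Taking $y=y^*$ and using (1) gives $\|x\|\le c$. The function $\tilde x=\rho*x$ is smooth on $I'$, has values in $X$, and satisfies

$$\|\tilde x\|\le c,\qquad|\tilde x|\le\rho*|x|\le c\epsilon^{-1/2}.\tag{7}$$

Let $y:I'\to Y$ be an arc with $y(e')=y^*(e')$, so that its extension is an arc. By concavity,

$$J(x,\rho*y)\ge\int\rho(\sigma)\,J(x,y(\cdot-\sigma))\,d\sigma .$$

Split the integral $J(x,y(\cdot-\sigma))$ at $a'+\sigma$ and $b'+\sigma$. On the piece next to $e$ we have $y(\cdot-\sigma)=y^*(\cdot-\sigma)$, and the momentum in (1) is $\nu_e\mu_e+O(\epsilon)$. That piece contributes at least

$$\mu_e^T(x(e'+\sigma)-\alpha_e)-c\epsilon(1+|x(e'+\sigma)|).$$

By translation and (H₂), the middle piece contributes at least

$$J_{I'}(x(\cdot+\sigma),y)-c\epsilon(1+\|y\|^2).$$

Average over $\sigma$, and use convexity in $x$ together with (6) and (7). For a suitable constant $c_1$ we obtain

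$$G(y):=J_{I'}(\tilde x,y)+\sum_e\mu_e^T(\tilde x(e')-\alpha_e)-c_1\epsilon\|y\|^2\le V^-+c\sqrt\epsilon .\tag{8}$$

This is nearly (5), but on a shorter interval. We cannot stretch the interval, since we have no control of $f$ under a scaling of the velocities. Instead we cut $\tilde x$ and insert the missing time.

*Step 3. A bounded momentum at the cut.* By (7), there is $t_0$ in the middle third of $I$ with $|\tilde x(t_0)|\le c$. Allow $y:I'\to Y$ to have a jump $[y]$ at $t_0$, and put

$$\psi(h)=\sup\{G(y):\ [y]=h,\ y(e')=y^*(e')\}.$$

The function $\psi$ is concave, and $\psi(0)\le V^-+c\sqrt\epsilon$.

Fix a smooth cutoff $0\le\chi\le1$, equal to 1 on the middle third of $I$ and supported in the middle half. There is a fixed $h_0>0$ such that $y=y^*+1_{\{t>t_0\}}\chi h$ has values in $Y$ for $|h|\le h_0$. Apply (1) to it on each side of $t_0$. The terms at $e'$ cancel the terms $\mu_e^T\tilde x(e')$ in $G$, up to $c\epsilon|\tilde x(e')|$. The terms at $t_0$ are bounded. Hence

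$$\psi(h)\ge-c\qquad(|h|\le h_0).\tag{9}$$

In particular, $-\psi$ is proper and finite near 0.

Let $\Pi$ be the range of $f_q(t_0,\tilde x(t_0),\dot{\tilde x}(t_0),0,\cdot)$. Lemma 4(ii) gives $\psi(h)-s(-h|\Pi)\le\psi(0)$. By (R₂), there is $\pi\in\operatorname{cl}\Pi$ with $\psi(h)+\pi^Th\le\psi(0)$ for all $h$. By (9), $|\pi|\le c$. Thus

$$G(y)+\pi^T[y]\le V^-+c\sqrt\epsilon\tag{10}$$

whenever $y(e')=y^*(e')$.

Inequality (10) also holds, with a larger $c$, whenever $y(e')=\beta_e$. To see this, let $y^0$ be affine on $I'$ with end values $\beta_e+\kappa_0\nu_eq_e$, and let $\kappa=2\epsilon/\kappa_0$. The function $(1-\kappa)y+\kappa y^0$ has end values $y^*(e')$. By (1) and (7), $\kappa G(y^0)\ge-c\sqrt\epsilon$. The claim follows from the concavity of the left side of (10).

*Step 4. Inserting the missing time.* Put

$$S_t=\{(\xi,f_q(t,\xi,p,0,q)):\ \xi,p\in R^n,\ q\in R^m\}.$$

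By Lemmas 1 and 2, $S_t$ is almost convex and its closure $S$ does not depend on $t$. The points $w=(\tilde x(t_0),\pi)$ lie in $S$ and are bounded. Along a sequence $\epsilon\to0$ we may assume that $t_0\to t^*\in(a,b)$ and $w\to w^*\in S$. The first component of $w^*$ lies in $X$.

Let $S^\circ$ be the set of points of $\operatorname{ri}S$ whose first component lies in $\operatorname{int}X$. It is relatively open, and it is nonempty because $S$ projects onto $R^n$. Each of its points has the form $(\xi,f_q(t^*,\xi,p,0,q))$. Choose a smooth $u\in\mathcal X$ with $u(t^*)=\xi$ and $\dot u(t^*)=p$. We call

$$t\mapsto(u(t),f_q(t,u,\dot u,0,q))$$

a *reference curve* through that point. It lies in $S$, and (2) applies to it.

Fix a simplex of dimension $\dim S$ with vertices $w^i\in S^\circ$, $i\ge1$, and let $w^0$ be its barycentre. Take reference curves $w^i(t)=(x^i(t),\pi^i(t))$ through the vertices. For $\theta\in(0,1)$, the point $(1-\theta)w^*+\theta w^0$ lies in $S^\circ$. Take a reference curve $w^\theta(t)=(x^\theta(t),\pi^\theta(t))$ through it.

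Put $t_\pm=t_0\pm2\epsilon$. The points $\theta^{-1}(w^\theta(t_\pm)-(1-\theta)w)$ and $w^i(t_\pm)$ lie in the affine hull of $S$. They converge to $w^0$ and $w^i$ respectively. So for small $\epsilon$ there are convex weights $\tau_i^\pm$ with

$$w^\theta(t_\pm)=(1-\theta)w+\theta\sum_i\tau_i^\pm w^i(t_\pm).\tag{11}$$

Define

$$\hat x(t)=\begin{cases}(1-\theta)\tilde x(t+2\epsilon)+\theta\sum_i\tau_i^-x^i(t),&a\le t\le t_-,\\ x^\theta(t),&t_-\le t\le t_+,\\ (1-\theta)\tilde x(t-2\epsilon)+\theta\sum_i\tau_i^+x^i(t),&t_+\le t\le b.\end{cases}$$

By the first component of (11), $\hat x$ is an arc in $X$. Also $\hat x(e)-\alpha_e=(1-\theta)(\tilde x(e')-\alpha_e)$.

Let $y\in\mathcal Y$. Define $\check y$ on $I'$ by $\check y(t)=y(t-2\epsilon)$ for $t<t_0$ and $\check y(t)=y(t+2\epsilon)$ for $t>t_0$. Then $\check y(e')=\beta_e$ and $[\check y]=y(t_+)-y(t_-)$. By convexity, (H₂) and (2), the two outer intervals contribute to $J(\hat x,y)$ at most

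$$(1-\theta)J_{I'}(\tilde x,\check y)+c\epsilon(1+\|\check y\|^2)+\theta\Big\{c-\tfrac\gamma4\|\check y\|^2+\sum_i\tau_i^-\pi^i(t_-)^Ty(t_-)-\sum_i\tau_i^+\pi^i(t_+)^Ty(t_+)\Big\}.$$

By (2), the middle interval contributes at most

$$\pi^\theta(t_+)^Ty(t_+)-\pi^\theta(t_-)^Ty(t_-)+c_\theta\epsilon,$$

where $c_\theta$ does not depend on $\epsilon$. By the second component of (11), the terms at $t_\pm$ add up to $(1-\theta)\pi^T[\check y]$. Now (10) gives

$$J(\hat x,y)+\sum_e\mu_e^T(\hat x(e)-\alpha_e)\le(1-\theta)V^-+c\theta+c\sqrt\epsilon+c_\theta\epsilon+\big(c\epsilon-\tfrac{\gamma\theta}4\big)\|\check y\|^2 .$$

For small $\epsilon$ the last term is nonpositive. Take the supremum over $y$ and let $\epsilon\to0$, to obtain $g(\mu)\le(1-\theta)V^-+c\theta$. Letting $\theta\to0$ proves (5). ∎

The mirror image of Theorem 2 is the following.

**Theorem 3. (Converse Duality):** Assume (H₁) and (H₂), and let $Y_a,Y_b$ be nonempty. Then

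$$V^+=\sup\Big\{W(y)-\sum_ek_e(y(e),\alpha_e):\ y:I\to Y\text{ an arc},\ y(e)\in Y_e\Big\}.\tag{12}$$

For smooth $l=(l_1,l_2):I\to R^n\times R^m$, let $V^\pm(l)$ be the values for the kernel $f+l_1(t)^Tx-l_2(t)^Ty$. This perturbation preserves (H₁)–(H₃) and does not change $j_e$, $k_e$ or $\delta_e$.

**Theorem 4. (Duality Gap):** Under (H₁)–(H₃), we have $\delta_a,\delta_b\in[0,\infty]$ and

$$\sup_l\{V^+(l)-V^-(l)\}=\delta_a+\delta_b .$$

In particular, (SP) and (SD) have equal values for every $l$ if and only if $\Delta_e\le0$ on $X_e\times Y_e$ at both ends.

**Proof:** Let $(\xi,\eta)\in X_e\times Y_e$ and $0<\theta\le1$. The point $(\alpha_e+\theta(\xi-\alpha_e),\beta_e+\theta(\eta-\beta_e))$ lies in the same set. There the two subtracted prices in $\Delta_e$ are $O(\theta)$. The other two are at least $-c\theta$, as we see by taking $p=q=0$ in Definition 2. Hence $\delta_e\ge0$.

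Let $x$ and $y$ be admissible in (4) and (12). By (3),

$$\Big[W(y)-\sum_ek_e(y(e),\alpha_e)\Big]-\Big[U(x)+\sum_ej_e(x(e),\beta_e)\Big]\le\sum_e\Delta_e(x(e),y(e)).$$

By Theorems 2 and 3, the supremum of the left side is $V^+-V^-$. The same argument applies for every $l$, so the gap never exceeds $\delta_a+\delta_b$.

Conversely, take $\xi_e\in X_e$, $\eta_e\in Y_e$ and arbitrary vectors $p_e,q_e$. Since $\xi_e,\eta_e$ are interior points, there are smooth $\bar x:I\to X$ and $\bar y:I\to Y$ with

$$(\bar x,\dot{\bar x},\bar y,\dot{\bar y})(e)=(\xi_e,p_e,\eta_e,q_e).$$

Choose measurable subgradients $\omega(t)\in\partial s(\bar x(t)|C)$ and $z(t)\in\partial s(\bar y(t)|K)$. With derivatives of $f$ evaluated along $(\bar x,\bar y)$, put

$$\bar l_1=\tfrac d{dt}f_p-f_x-\omega,\qquad\bar l_2=f_y-\tfrac d{dt}f_q-z .$$

Given $\epsilon>0$, choose a smooth $l$ with $\int_I|l-\bar l|^2dt\le2\gamma\epsilon$. Let $J_l$ be the perturbed functional. For $x\in\mathcal X$, (H₁) and integration by parts give

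$$J_l(x,\bar y)-J_l(\bar x,\bar y)\ge\sum_e\nu_ef_p(e)^T(\xi_e-\alpha_e)+\int_I\Big\{(l_1-\bar l_1)^T(x-\bar x)+\tfrac\gamma2|x-\bar x|^2\Big\}dt .$$

The integral is at least $-\epsilon$. The second inequality in (3) now yields

$$V^+(l)\ge J_l(\bar x,\bar y)+\sum_e\{\nu_ef_p(e)^T(\xi_e-\alpha_e)-k_e(\eta_e,\alpha_e)\}-\epsilon .\tag{13}$$

Its mirror image is

$$V^-(l)\le J_l(\bar x,\bar y)+\sum_e\{\nu_ef_q(e)^T(\eta_e-\beta_e)+j_e(\xi_e,\beta_e)\}+\epsilon .$$

Subtract the two inequalities. Apply Lemma 1(ii) to $f(e,\xi_e,\cdot,\eta_e,\cdot)$, and use Lemma 2. Since $\xi_e$ and $\eta_e$ are interior points, this gives

$$\sup_{p_e,q_e}\{\nu_ef_p(e)^T(\xi_e-\alpha_e)-\nu_ef_q(e)^T(\eta_e-\beta_e)\}=j_e(\xi_e,\eta_e)+k_e(\eta_e,\xi_e).$$

The supremum of the gap is therefore at least $\sum_e\Delta_e(\xi_e,\eta_e)$. The points $\xi_e,\eta_e$ were arbitrary. ∎

## 5. SELF DUALITY

Let $n=m$, $X=Y$, $C=K$ and $\alpha_e=\beta_e$. Let $f$ be skew symmetric, that is,

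$$f(t,x,p,y,q)=-f(t,y,q,x,p).$$

Then (SD), written as a minimization problem, is (SP). The perturbations with $l_1=l_2$ preserve this. If a joint optimal solution exists, the common value is zero, as in [10]. The next theorem does not assume that one exists.

**Theorem 5. (Self Duality):** For these data, under (H₁)–(H₃), we have $V^+=-V^-\ge0$ and

$$\sup_{l_1=l_2}V^+(l)=\sum_e\ \sup_{\xi\in X_e}\{j_e(\xi,\xi)-j_e(\xi,\alpha_e)\}.$$

The value is zero for every such perturbation if and only if $j_e(\xi,\xi)\le j_e(\xi,\alpha_e)$ on $X_e$ at both ends.

**Proof:** Skew symmetry gives $J(x,y)=-J(y,x)$ and $M_e=N_e$. Hence $V^+=-V^-$, $k_e=j_e$ and $Y_e=X_e$. By (3) with $x=y$, we have $W(y)\le\sum_ej_e(y(e),y(e))$. Substitution in (12) gives the upper bound, for every $l$ with $l_1=l_2$.

For the lower bound, take $\bar y=\bar x$ and $z=\omega$ in the proof of Theorem 4. Then $\bar l_1=\bar l_2$, so we may take $l_1=l_2$, and $J_l(\bar x,\bar x)=0$. By the second part of Lemma 1(ii) and Lemma 2,

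$$\sup_{p_e}\ \nu_ef_p(e,\xi_e,p_e,\xi_e,p_e)^T(\xi_e-\alpha_e)=j_e(\xi_e,\xi_e).$$

Thus (13) gives the lower bound. Each of the two suprema in the formula is nonnegative, by the argument used for $\delta_e$. This proves the last assertion. ∎

**Example 1.** Let $I=[0,T]$, $X=Y=[0,\infty)$ and $C=K=\{0\}$, with zero end values. Take

$$f=\tfrac12(x^2-y^2)+\tfrac12(yp-xq)-x+y .$$

Hypotheses (H₁)–(H₃) hold, and the static problem has the saddle point $(1,1)$ with value zero. For $x\in\mathcal X$, integration by parts gives

$$U(x)=\int_0^T\{\tfrac12x^2-x+\tfrac12\max(\dot x+1,0)^2\}\,dt .$$

The arc $\bar x=1-\cosh(t-T/2)/\cosh(T/2)$ is admissible, has $|\dot{\bar x}|<1$, and solves the Euler equation of this convex functional. Therefore

$$V^+=\tanh(T/2),\qquad V^-=-\tanh(T/2).$$

Here $j_e(\xi,\xi)-j_e(\xi,0)=\nu_e\xi^2/2$, so the condition of Theorem 5 fails at the left end only.

## 6. SPECIAL CASES

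In Corollaries 1–3 we assume (H₁), (H₂), and that all end values are interior.

**Corollary 1.** There is no duality gap in either of the following cases.

(i) For at least one $(t,x,y,q)$, we have $f/|p|\to\infty$ as $|p|\to\infty$; or the mirror condition holds.

(ii) $f_{py}=0$ and $f_{xq}=0$ identically.

**Proof:** In case (i), Lemma 2 gives $X_e=\{\alpha_e\}$, and $\Delta_e(\alpha_e,\eta)=0$. In case (ii), $M_e$ and $N_e$ are constant on $\operatorname{int}Y$ and $\operatorname{int}X$. ∎

**Corollary 2.** Let $f$ be a quadratic polynomial in $(x,p,y,q)$ with constant coefficients, plus a function of $(t,x,y)$. The gap vanishes for every $l$ if and only if

$$h^T(f_{py}-f_{xq})h'=0\quad\text{whenever}\quad f_{pp}h=0,\ \ f_{qp}h=0,\ \ f_{qq}h'=0,\ \ f_{pq}h'=0 .$$

**Proof:** Put $h=\xi-\alpha_e$ and $h'=\eta-\beta_e$. The prices are finite exactly when the four equations hold. In that case $\Delta_e=\nu_eh^T(f_{py}-f_{xq})h'$. A bilinear form is nonpositive near the origin only if it is zero. ∎

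This criterion has the form of Goh's condition for singular extremals [8].

The next corollary shows that the gap is also visible in problems that are coercive in the velocities. For $\epsilon_1,\epsilon_2\ge0$, not both zero, the kernel $f+\epsilon_1|p|^2-\epsilon_2|q|^2$ has no gap, by Corollary 1. Call its value $V(\epsilon_1,\epsilon_2)$.

**Corollary 3.** We have

$$\lim_{\epsilon_1\downarrow0}\lim_{\epsilon_2\downarrow0}V(\epsilon_1,\epsilon_2)=V^+,\qquad\lim_{\epsilon_2\downarrow0}\lim_{\epsilon_1\downarrow0}V(\epsilon_1,\epsilon_2)=V^- .$$

**Proof:** Writing the value as $\sup\inf$ shows that $V(\epsilon_1,\epsilon_2)$ increases to $V(\epsilon_1,0)$ as $\epsilon_2\downarrow0$. Writing it as $\inf\sup$ shows that $V(\epsilon_1,0)$ decreases to $V^+$. The second limit is the mirror image. ∎

Finally, let $X$ and $Y$ be compact, let $f$ be autonomous and merely convex-concave, and assume (H₃). Adding $\frac\gamma2(|x|^2-|y|^2)$ to $f$ changes $J$ uniformly by $O(\gamma)$ and leaves the jump prices unchanged. Letting $\gamma\to0$ shows that the formulas of Theorems 4 and 5 still hold for the minimax values $V^\pm$.

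## 7. GENERAL TIME DEPENDENCE

Without (H₂), a gap can arise inside the interval, even for a polynomial kernel.

**Example 2.** Let $I=[-1,1]$, $X=Y=R$ and $C=K=\{0\}$, with zero end values. Take

$$f=\tfrac12(x^2-y^2)+tpq .$$

Then (H₁) and (H₃) hold, $X_e=Y_e=\{0\}$, and $\delta_a=\delta_b=0$.

Let $\chi$ be the indicator of $[0,1]$, and put $\bar x=(1-t)\chi$ and $\bar y=\log|t|$. The admissible arcs $x_N=\bar x\min(1,N|t|)$ and $y_N=\max(\bar y,-N)$ converge to these in $L^2$. For $x\in\mathcal X$ and $y\in\mathcal Y$,

$$\int_It\dot x\dot y_N\,dt\to0,\qquad\int_It\dot x_N\dot y\,dt\to\int_I\chi y\,dt .$$

Use $y_N$ in $U(x)$ and $x_N$ in $W(y)$, and complete the squares. This gives

$$V^+(l)\ge-\int_I\{\tfrac12l_1^2+\tfrac12\bar y^2+l_2\bar y\}dt,\qquad V^-(l)\le\int_I\{\tfrac12\bar x^2+l_1\bar x+\tfrac12(\chi-l_2)^2\}dt .$$

At $l=(-\bar x,\chi-\bar y)$ the difference of the right sides is $-\int_0^1\log t\,dt=1$. Both right sides are continuous in $l\in L^2$. Hence the gap exceeds $1/2$ for some polynomial $l$, although both end point defects vanish.
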